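\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\qed{{\hfill $\square$ \bigskip}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}\,}
\def\PP{{\mathbb P}}
\def\F{{\mathcal F}}
\def\Pj{{\mathscr P}}
\def\Risk{{\mathcal R}}
\def\Nn{{\mathcal N}}
\def\pp{{\mathbf p}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{Kernel entropy estimation for linear processes:\\ the exact local minimax constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be the marginal density of a linear process with unknown coefficients and unknown innovation density. Under the short memory and smoothness conditions that give a root-$n$ central limit theorem for the kernel estimator of $\int_\R f^2(x)\,dx$, we prove that this estimator is locally asymptotically minimax, with the exact constant, at every parameter. The result persists when the summability condition on the coefficients carries a weight $i^\beta$ with $\beta<1/4$. Without a weight it holds even if the innovation density is known, for a class of smooth densities containing the logistic one, and there we also find the constant for the Shannon entropy. For such a known density and an invertible filter of finite order, every $\beta>0$ allows a strict improvement on the kernel estimator.

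\vskip.2cm\noindent{\bf Keywords}: linear process, kernel entropy estimation, quadratic functional, local asymptotic minimaxity, cumulant matching
\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the linear process
\begin{equation}\label{X}
X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},
\end{equation}
whose innovations are i.i.d., not necessarily centered, with density $p$ and characteristic function $\phi_\varepsilon$. Write $f$ for the density of $X_t$. The quadratic functional, the quadratic R\'enyi entropy and the Shannon entropy of $f$ are
\[
Q(f)=\int_\R f^2(x)\,dx,\qquad R(f)=-\ln Q(f),\qquad S(f)=-\int_\R f(x)\ln f(x)\,dx.
\]
The kernel estimator of $Q(f)$ is
\begin{equation}\label{T}
T_n=\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\end{equation}
Here $K$ is even and bounded, $\int K=1$ and $\int u^2|K(u)|\,du<\infty$.

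For independent data with a sufficiently smooth density, the best possible asymptotic variance is $4\,{\rm Var}f(X_1)$, and $T_n$ attains it; see \cite{br,la,gn}. For short memory linear processes, Sang, Sang and Xu \cite{ssx} and Xiong and Xu \cite{xx} showed that $\sqrt n\,(T_n-Q(f))$ converges in law to $N(0,4\sigma^2)$, where
\[
\sigma^2=\lim_{n\to\infty}\frac1n{\rm Var}\sum_{t=1}^n f(X_t).
\]
It is natural to ask whether $4\sigma^2$ is again the best possible. One would expect that it is not. The estimator $T_n$ ignores the structure (\ref{X}), and Schick and Wefelmeyer \cite{sw} used this structure to improve on empirical estimators when the filter is invertible and depends on finitely many parameters. We show that, in the model of \cite{ssx,xx}, the kernel estimator is nevertheless exactly optimal in the local minimax sense.

Fix $\gamma\in(0,1]$, $s>\max\{1/4,\gamma/2\}$, $M>0$ and $\beta\ge0$, and put $\iota=\sqrt{-1}$. Let $\Theta$ be the set of pairs $\vartheta=(a,p)$ such that
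\begin{enumerate}
\item[{\bf (A1)}] at least two of the $a_i$ are non-zero, and $\sum_{i\ge0}(1+i)^\beta|a_i|^\gamma<\infty$;
\item[{\bf (A2)}] $\sup_{\lambda\ne0}|\lambda|^{-2\gamma}\,\E|e^{\iota\lambda\varepsilon_1}-\phi_\varepsilon(\lambda)|^2<M$;
\item[{\bf (A3)}] $\|p\|_{H^s}^2:=\int_\R(1+\lambda^2)^s|\phi_\varepsilon(\lambda)|^2\,d\lambda<\infty$.
\end{enumerate}
We give $\Theta$ the metric
\[
d(\vartheta,\vartheta')=\sum_{i\ge0}(1+i)^\beta|a_i-a_i'|^\gamma+\|p-p'\|_{H^s}.
\]
A {\it loss} is a continuous even function $W\ge0$, nondecreasing on $[0,\infty)$, with $W(x)\le c(1+x^2)$. Following H\'ajek \cite{ha}, we define the local risk of estimators $\widehat\Psi_n$ of a functional $\Psi$, and the local minimax risk, by
\begin{align*}
\Risk(\widehat\Psi_n,\Psi,\vartheta)&=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\sup_{d(\vartheta',\vartheta)<\rho}\mathbb E_{\vartheta'}W\big(\sqrt n\,[\widehat\Psi_n-\Psi(f_{\vartheta'})]\big),\\
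\Risk_*(\Psi,\vartheta)&=\lim_{\rho\downarrow0}\liminf_{n\to\infty}\,\inf_{\widehat\Psi}\sup_{d(\vartheta',\vartheta)<\rho}\mathbb E_{\vartheta'}W\big(\sqrt n\,[\widehat\Psi-\Psi(f_{\vartheta'})]\big).
\end{align*}
The infimum runs over all measurable functions of $X_1,\dots,X_n$. In all our results the bandwidth satisfies
\begin{equation}\label{band}
nh_n\to\infty,\qquad nh_n^{4(s\wedge1)}\to0,
\end{equation}
and $\Nn$ is a standard normal variable.

\begin{theorem}\label{main}
Let $0\le\beta<1/4$ and assume (\ref{band}). For every $\vartheta\in\Theta$ and every loss $W$,
\[
\Risk_*(Q,\vartheta)=\Risk(T_n,Q,\vartheta)=\E W(2\sigma\Nn).
\]
In particular, for $W(x)=x^2$ the local minimax risk equals $4\sigma^2$.
\end{theorem}

\noindent{\bf Remark}: (i) The root-$n$ theorem of \cite{xx}, centered at $Q(f)$, falls under the case $\beta=0$, $s=\gamma>1/4$. Its bandwidth $n^{-2/(4\gamma+1)}$ satisfies (\ref{band}). Theorem \ref{main} adds no invertibility, moment or smoothness assumption.

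(ii) The constant is not the information bound computed from the usual scores of the model. That bound is strictly smaller at every invertible filter of finite order in $\Theta$ whose innovation density satisfies {\bf (B1)} below; see the remark at the end of Section 3.

(iii) Our least favorable families converge to $\vartheta$ but need not be contiguous to it. The theorem therefore allows estimators that beat $T_n$ at fixed parameters. It says that such a gain is never locally uniform. We do not determine $\Risk_*$ for $\beta\ge1/4$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, for every bounded loss $W$,
\[
\Risk_*(R,\vartheta)=\Risk\big(-\ln(T_n\vee n^{-1}),R,\vartheta\big)=\E W\big(2\sigma\Nn/Q(f)\big).
\]
\end{corollary}

When $\beta=0$, even complete knowledge of the innovation law may bring no gain. Write $\Risk^\circ$ and $\Risk^\circ_*$ for the risks in which $\vartheta'$ is required to have the same innovation density as $\vartheta$. Let $\kappa_j(p)$ be the $j$th cumulant of $p$, and consider the conditions
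\begin{enumerate}
\item[{\bf (B1)}] $p$ is positive and smooth, each $p^{(j)}/p$ is bounded, and $\int e^{c|x|}p(x)\,dx<\infty$ for some $c>0$;
\item[{\bf (B2)}] the functions $p^{(j)}/p$, $j\ge0$, span a dense subspace of $L^2(p)$;
\item[{\bf (B3)}] $\kappa_j(p)\ne0$ for all $j\ge1$, or else $p$ is even and $\kappa_j(p)\neq0$ for all even $j\ge2$.
\end{enumerate}
The logistic density satisfies all three. Indeed, its $p^{(j)}/p$ is a polynomial of exact degree $j$ in $(1+e^{-x})^{-1}$, and $\kappa_{2j}=2(2j-1)!\,\zeta(2j)$. For the Shannon entropy we use the plug-in estimator
\[
S_n=S(\widetilde f_n),\qquad \widetilde f_n(x)=\frac1{2nb_n}\sum_{t=1}^n1_{\{|x-X_t|\le b_n\}},\qquad b_n=n^{-1/3}.
\]

\begin{theorem}\label{known}
Let $\beta=0$, assume (\ref{band}), and let $\vartheta=(a,p)\in\Theta$ with $p$ satisfying {\bf (B1)}--{\bf (B3)}. For every loss $W$,
\[
\Risk^\circ_*(Q,\vartheta)=\Risk^\circ(T_n,Q,\vartheta)=\E W(2\sigma\Nn).
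\]
Moreover, $\sigma_S^2=\lim_n n^{-1}{\rm Var}\sum_{t=1}^n\ln f(X_t)$ exists, and for every loss with $W(x)\le c(1+|x|)$,
\[
\Risk^\circ_*(S,\vartheta)=\Risk^\circ(S_n,S,\vartheta)=\E W(\sigma_S\Nn).
\]
\end{theorem}

The restriction to $\beta=0$ in the first assertion cannot be relaxed.

\begin{theorem}\label{sharp}
Let $\beta>0$, assume (\ref{band}), and let $\vartheta=(a,p)\in\Theta$. Suppose that $p$ satisfies {\bf (B1)} and that $a(z)=\sum_ia_iz^i$ is a polynomial with no zero in $|z|\le1$. Then there are estimators $\widetilde T_n$, with tuning constants depending on $\vartheta$, such that
\[
\Risk^\circ(\widetilde T_n,Q,\vartheta)<\Risk^\circ(T_n,Q,\vartheta)
\]
for every bounded loss that is strictly increasing on $[0,\infty)$.
\end{theorem}

Let us relate these results to earlier work. The papers \cite{ssx,xx} treat $T_n$ for one fixed process and contain no lower bound. Fortune and Sang \cite{fs} proved consistency of a plug-in estimator of $S(f)$, and \cite{lxx,xxy} give limit laws for sums of functionals under long or critical memory. We know of no earlier exact minimax constant for a marginal entropy over a nonparametric class of linear processes. Ritov and Bickel \cite{rb} showed that an information bound can be unattainable because the rate is slower than $n^{-1/2}$. Here the rate is $n^{-1/2}$, and it is the constant that changes.

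The lower bound rests on the following observation. Coefficients at lags larger than $n$ multiply innovations that the sample does not otherwise involve, so they act as a small independent noise. With a bounded number of such coefficients one can tune all joint cumulants of this noise up to any fixed order. In this way linear processes imitate an essentially arbitrary nonlinear perturbation of the conditional law of the innovations. Perturbations of conditional laws are what make empirical estimators efficient for nonparametric Markov chains \cite{gw}. The closest precedent is the work of Bickel and B\"uhlmann \cite{bb}, who found that the closure of the set of linear processes contains many nonlinear ones; our use of rare large innovations with small distant coefficients is in that spirit. We need, however, an approximation in total variation of the whole sample. Moment matching is a standard source of minimax rates \cite{lns}. The upper bound uses the Fourier and projection methods of \cite{ssx,xx}.

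Below, $c$ and $c_j$ stand for positive constants that do not depend on $n$ and may vary between occurrences, and estimates are meant for large $n$. We write $\widehat g(\lambda)=\int e^{\iota\lambda x}g(x)\,dx$ and $\phi=\widehat f$. The symbol $\|\cdot\|_r$ is the $L^r$ norm of a random variable or of a function.

\section{Proof of the main result}

Let $\F_j=\sigma(\varepsilon_i:i\le j)$ and $\Pj_j=\E[\,\cdot\,|\F_j]-\E[\,\cdot\,|\F_{j-1}]$. For a stationary sequence of the form $U_t=U(\varepsilon_t,\varepsilon_{t-1},\dots)$ put
\[
\Delta_r(U)=\sum_{i\ge0}\|\Pj_0U_i\|_r,\qquad \xi_t(U)=\sum_{i\ge0}\Pj_tU_{t+i}.
\]
We have $U_t-\E U_t=\sum_i\Pj_{t-i}U_t$, and for fixed $i$ the summands are martingale differences in $t$. This gives two classical bounds (see \cite{han}). First, by Burkholder's inequality,
\begin{equation}\label{P1}
\Big\|\sum_{t=1}^n(U_t-\E U_t)\Big\|_r\le c_r\sqrt n\,\Delta_r(U),\qquad r\ge2.
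\end{equation}
Second, if $\Delta_2(U)<\infty$, then
\begin{equation}\label{P2}
\Big\|\sum_{t=1}^n\big(U_t-\E U_t-\xi_t(U)\big)\Big\|_2\le\sum_{i\ge0}\sqrt{2(i\wedge n)}\,\|\Pj_0U_i\|_2=o(\sqrt n).
\end{equation}
In that case, for real $U$, the variables $n^{-1/2}\sum_{t\le n}(U_t-\E U_t)$ converge in law to $N(0,\|\xi_0(U)\|_2^2)$. Their second moments converge too, so their squares are uniformly integrable. We put $\xi_Q=\xi_0(2f(X))$, so that $\|\xi_Q\|_2=2\sigma$.

\medskip\noindent{\it Proof of Theorem \ref{main}.} Steps 1 and 2 compute $\Risk(T_n,Q,\vartheta)$ and are valid for every $\beta\ge0$. Steps 3--8 prove the lower bound $\Risk_*(Q,\vartheta)\ge\E W(2\sigma\Nn)$.

\step1 We study linear statistics along a sequence $\vartheta_n=(a^{(n)},p_n)\to\vartheta=(a,p)$ in $\Theta$.

Let $\varepsilon_j^{(n)}$ be the nondecreasing function of $\varepsilon_j$ that has density $p_n$. Since $p_n\to p$ weakly, $\varepsilon_j^{(n)}\to\varepsilon_j$ almost surely. The expectation in {\bf (A2)} equals $1-|\phi_\varepsilon(\lambda)|^2$, so the truncation inequality gives $\PP(|\varepsilon_1^{(n)}-\varepsilon_2^{(n)}|>x)\le cx^{-2\gamma}$. The medians of $p_n$ are bounded, and hence $\sup_n\E|\varepsilon_1^{(n)}|^\gamma<\infty$. Thus the series defining $X^{(n)}_t$ converges, and $X_t^{(n)}\to X_t$ in probability.

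Choose $m$ so that two of $a_0,\dots,a_{m-1}$ are non-zero. Put $Z_t=\sum_{i\ge m}a_i\varepsilon_{t-i}$, and let $g$ be the density of $X_t-Z_t$. Define $Z^{(n)}_t$, $g_n$ and $f_n$ from $\vartheta_n$ in the same way. By the Cauchy--Schwarz inequality and {\bf (A3)},
\begin{equation}\label{ghat}
\int_\R(1+|\lambda|)^{2s}|\widehat g_n(\lambda)|\,d\lambda\le c.
\end{equation}
As $|\widehat f_n|\le|\widehat g_n|$, the densities $g_n$ and $f_n$ are continuous and uniformly bounded, and $f_n\to f$ uniformly. By {\bf (A2)},
\[
\|\Pj_0e^{\iota\lambda X_i}\|_2\le\|e^{\iota\lambda a_i\varepsilon_0}-\phi_\varepsilon(\lambda a_i)\|_2\le\sqrt M\,|\lambda a_i|^\gamma.
\]
The same bound holds for $Z_i$. Fourier inversion and $\gamma<2s$ then give $\|\Pj_0f(X_i)\|_2\le c|a_i|^\gamma$. All these estimates hold uniformly for $\vartheta_n$, and the tails of $\sum_i|a^{(n)}_i|^\gamma$ are uniformly small. Therefore
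\begin{equation}\label{close}
\Delta_2\big(f_n(X^{(n)})-f(X)\big)\to0,\qquad \Delta_2\big(e^{\iota\lambda Z^{(n)}}-e^{\iota\lambda Z}\big)\to0\quad(\lambda\in\R).
\end{equation}
In particular, $\sigma$ is continuous on $\Theta$.

\step2 We show that, under $\vartheta_n$,
\begin{equation}\label{lin}
\Big\|T_n-Q(f_n)-\frac2n\sum_{t=1}^n\big(f_n(X^{(n)}_t)-Q(f_n)\big)\Big\|_2=o(n^{-1/2}).
\end{equation}

In this step we drop the index $n$ from $X$, $Z$, $f$, $g$ and $h$. Let $K_h=h^{-1}K(\cdot/h)$ and $B(\mu,\nu)=\iint K_h(x-y)\mu(dx)\nu(dy)$. The conditional law of $X_t$ given $\F_{t-m}$ is $\nu_t(dx)=g(x-Z_t)\,dx$. Let $\mu_t$ be the unit mass at $X_t$ minus $\nu_t$. The terms $B(\mu_j,\nu_t)$ and $B(\nu_j,\nu_t)$ are uniformly bounded. With bars denoting averages over $1\le t\le n$, we get
\begin{equation}\label{dec}
T_n=\frac2{n(n-1)}\sum_{j<t}B(\mu_j,\mu_t)+B(2\bar\mu+\bar\nu,\bar\nu)+O(1/n).
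\end{equation}

For $0<l<m$, the coefficients of $(1-z^l)a(z)$ sum to zero and do not all vanish, so two of them are non-zero. As in (\ref{ghat}), $X_t-X_{t-l}$ has a uniformly bounded density. Hence $\|B(\mu_j,\mu_t)\|_2\le ch^{-1/2}$ for the $O(n)$ pairs with $0<t-j<m$.

For the other pairs, introduce the $\F_{t-m}$-measurable function $G_t=\sum_{1\le j\le t-m}K_h*\mu_j$. At each point $x$, its summands are orthogonal when their indices differ by at least $m$. So $\E\int G_t^2\le2mn\|K\|_2^2/h$. The variables
\[
\sum_{1\le j\le t-m}B(\mu_j,\mu_t)=G_t(X_t)-\E[G_t(X_t)|\F_{t-m}]
\]
have second moments at most $\|g\|_\infty\E\int G_t^2\le cn/h$, and they too are orthogonal at distance at least $m$. The first term in (\ref{dec}) thus has $L^2$ norm at most $c/(n\sqrt h)=o(n^{-1/2})$.

Now let $A_n$ be the Fourier transform of $\bar\mu$, and let $E_n(\lambda)=n^{-1}\sum_t(e^{\iota\lambda Z_t}-\E e^{\iota\lambda Z_t})$. Then
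\[
B(2\bar\mu+\bar\nu,\bar\nu)=\frac1{2\pi}\int_\R\widehat K(h\lambda)\,{\rm Re}\big[(2A_n+\phi+\widehat gE_n)\overline{(\phi+\widehat gE_n)}\,\big]\,d\lambda.
\]
We have $|\widehat K(h\lambda)-1|\le c|h\lambda|^{2(s\wedge1)}$. By (\ref{ghat}) and (\ref{band}), replacing $\widehat K$ by $1$ costs $o(n^{-1/2})$. Since $\phi+A_n+\widehat gE_n$ is the empirical characteristic function, what remains is
\[
Q(f)+\frac2n\sum_{t=1}^n\big(f(X_t)-Q(f)\big)+O\Big(\int_\R|\widehat g|\,\big(|A_n|+|E_n|\big)\,|E_n|\,d\lambda\Big).
\]
Fix $\lambda$. The factor $|A_n|+|E_n|$ is at most $4$ and tends to $0$ in probability, because $\E|A_n|^2\le2m/n$ and $\|E_n\|_2\le c|\lambda|^\gamma n^{-1/2}$. By (\ref{P1}), (\ref{P2}) and (\ref{close}), the sequence $n|E_n|^2$ is uniformly integrable. So $\sqrt n\,\|(|A_n|+|E_n|)E_n\|_2$ tends to $0$, and it is at most $c|\lambda|^\gamma$. We use bounded convergence on compact sets of $\lambda$, and (\ref{ghat}) with $\gamma<2s$ outside them, to obtain (\ref{lin}).

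By (\ref{P1}), (\ref{P2}), (\ref{close}) and (\ref{lin}),
\begin{equation}\label{mart}
\Big\|\sqrt n\,\big(T_n-Q(f_n)\big)-\frac1{\sqrt n}\sum_{t=1}^n\xi_t(2f(X))\Big\|_2\to0,
\end{equation}
where $f$ and $X$ again refer to the limit $\vartheta$. Hence $\mathbb E_{\vartheta_n}W(\sqrt n\,[T_n-Q(f_n)])\to\E W(2\sigma\Nn)$. As $\vartheta_n\to\vartheta$ was arbitrary,
\begin{equation}\label{upper}
\Risk(T_n,Q,\vartheta)=\Risk^\circ(T_n,Q,\vartheta)=\E W(2\sigma\Nn).
\end{equation}

\step3 We reduce the lower bound to finite filters and to densities satisfying {\bf (B1)} and {\bf (B2)}.

A ball about $\vartheta$ contains a ball about each of its points. So $\Risk_*(Q,\vartheta)\ge\limsup_{\vartheta'\to\vartheta}\Risk_*(Q,\vartheta')$. Since $\sigma$ is continuous, it is enough to show that the pairs in question are dense in $\Theta$. The filter can simply be truncated, and we turn to the density.

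For a probability law $\mu$ put
\[
[\mu]=\sup_{\lambda\neq0}\frac{1-|\widehat\mu(\lambda)|^2}{|\lambda|^{2\gamma}}=\sup_{\lambda\neq0}\iint\frac{1-\cos\lambda(x-y)}{|\lambda|^{2\gamma}}\,\mu(dx)\mu(dy).
\]
This quantity is subadditive under convolution, and {\bf (A2)} reads $[p]<M$. Let $L$ be a centered logistic density of such small scale that $p*L$ is close to $p$ in $H^s$ and $[p]+[L]<M$. If $\nu\to p$ weakly, then $\nu*L\to p*L$ in $H^s$ by dominated convergence.

Conditioning $p$ on a large interval multiplies $[p]$ by at most $1+o(1)$. On laws supported in a fixed interval, $[\,\cdot\,]$ is weakly continuous, since the integrands above are bounded and equicontinuous there. So we can find a law $\mu$ with finite support in a lattice, weakly close to $p$, with $[\mu]+[L]<M$. An exponential tilt rescales the zeros of its generating polynomial, so we may assume that none lies on the unit circle. By Laurent expansion, $\mu$ then has a convolution inverse $\mu^{-1}$ with $\int e^{r|x|}\,d|\mu^{-1}|<\infty$ for some $r>0$.

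Let $\mu'$ be the mixture of the unit mass at $0$ and the density $\frac r2e^{-r|x|}$, with weights $1-\epsilon$ and $\epsilon$. Put $\nu=\mu*\mu'$ and $\widetilde p=\nu*L$. Since $[\mu']=O(\epsilon)$, for small $\epsilon<1/5$ the density $\widetilde p$ is close to $p$ in $H^s$ and satisfies {\bf (A2)}. It has an exponential moment and inherits the bounds $|L^{(j)}|\le c_jL$, so it satisfies {\bf (B1)}.

To check {\bf (B2)}, let $v\in L^2(\widetilde p)$ satisfy $\int v\widetilde p^{(j)}=0$ for all $j\ge0$. By Jensen's inequality, $v_1(x)=\int v(x+y)\nu(dy)$ belongs to $L^2(L)$. Also $\int v_1L^{(j)}=0$ for all $j$, and so $v_1=0$ almost everywhere. Since $\widetilde p(x)\ge ce^{-r|x|}$, we have $v\in L^1(e^{-3r|x|/4}dx)$. The Banach algebra of measures with weight $e^{3r|y|/4}$ acts on this space by translation. Both $\mu$ and $\mu'$ are invertible in it, the latter by a Neumann series because $4\epsilon<1-\epsilon$. Hence $v=0$.

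\step4 We construct an auxiliary experiment and prove that it is locally asymptotically normal.

From now on $a=(a_0,\dots,a_q)$, and $p$ satisfies {\bf (B1)} and {\bf (B2)}. Fix a non-zero real polynomial $P(z_0,\dots,z_q)$ that is divisible by $z_0$, and let $k$ be its degree. Since $\beta<1/4$, we can choose a rational $\eta>0$ and an irrational $\varsigma$ with $\beta<\gamma\varsigma<1/4-\eta$. Fix an integer $A\ge k/\eta$ and put
\[
\tau=n^{-1/2+2\eta},\qquad J=n^{\varsigma},\qquad\delta=n^{-\eta/k},\qquad p_n=(1-\tau)p+\tau p(\cdot-J).
\]
Then $\|p_n-p\|_{H^s}\to0$ and $[p_n]\le[p]+4\tau J^{2\gamma}<M$. Moreover,
\begin{equation}\label{pn}
|p_n^{(j)}|\le c_jp_n,\qquad\sup_n\int e^{c|x|/J}p_n(x)\,dx<\infty,\qquad|\kappa_j(p_n)|\ge c_jJ^jn^{-1/2+2\eta}\quad(j\ge1).
\end{equation}
For the last bound, note that $J^{-j}\kappa_j(p_n)=J^{-j}\kappa_j(p)+\tau(1+O(\tau))$, and that $J^{-j}$ and $\tau$ are different powers of $n$.

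We work with functions of $x=(x_t)_{1-2q\le t\le n+q}$. Let $\pp(x)=\prod_tp_n(x_t)$ and $\mathcal J=\{1-q,\dots,n+q\}$. For $j\in\mathcal J$ define
\[
D_j=P(-\partial_j,-\partial_{j-1},\dots,-\partial_{j-q}),\qquad\ell_{n,j}=D_j\pp/\pp.
\]
The $\ell_{n,j}$ are uniformly bounded functions of $x_{j-q},\dots,x_j$. They are martingale differences under $\pp$, because each monomial of $D_j$ contains $\partial_j$. We also regard them as functions of the innovations, for all $j\in\Z$, and we write $\ell_j$ when $p$ is used in place of $p_n$. Fix $u\in\R$, let $\theta=u/\sqrt n$, and put
\[
F_j=\prod_{l\in\mathcal J,\ l\le j}(1+\theta D_l)\,\pp.
\]
Thus $F_j=\pp$ for $j\le-q$. In general, $F_j$ is a function of $(x_t)_{t\le j}$ multiplied by $\prod_{t>j}p_n(x_t)$.

Call a multi-index $\alpha$ {\it $j$-admissible} if it is supported in $(j-q,j]$ and $\alpha_t\le A+1+k(t-j+q)$ there. We claim that $F_j>0$ and that
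\begin{equation}\label{ratio}
\partial^\alpha F_j/F_j=\partial^\alpha\pp/\pp+O(\theta)
\end{equation}
uniformly in $x$, $j$ and $j$-admissible $\alpha$. By (\ref{pn}), there is $c_0\ge1$ with $|\partial^\alpha\pp|\le c_0\pp$ for all admissible $\alpha$. Suppose, inductively, that for each $i<j$ we have $F_i>0$ and $|\partial^\alpha F_i|\le2c_0F_i$ for all $i$-admissible $\alpha$. If $\alpha$ is $j$-admissible, then
\begin{equation}\label{rec}
\partial^\alpha F_j=F_{j-q}\,\frac{\partial^\alpha\pp}{\pp}+\theta\sum_{l\in\mathcal J,\ j-q<l\le j}\partial^\alpha D_lF_{l-1}.
\end{equation}
Each multi-index occurring in $\partial^\alpha D_l$ splits into two parts. The part on the coordinates $t<l$ is supported in $[l-q,l-1]$ and has entries at most $A+1+k(t-l+q)+k$, so it is $(l-1)$-admissible. The other part has bounded order and acts only on the factors $p_n(x_t)$ with $t\ge l$. Hence $|\partial^\alpha D_lF_{l-1}|\le cF_{l-1}$, with $c$ independent of $j$ and $n$. The case $\alpha=0$ shows that $F_l/F_{l-1}=1+O(\theta)$ for these $l$, so $F_j>0$. Dividing (\ref{rec}) by $F_j$ gives (\ref{ratio}). For large $n$ this implies $|\partial^\alpha F_j|\le2c_0F_j$, which closes the induction.

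Applying (\ref{ratio}) at $j-1$, we obtain
\[
F_j=F_{j-1}\,(1+\theta\ell_{n,j}+\theta^2e_j),\qquad|e_j|\le c.
\]
Since $\int D_jF_{j-1}\,dx_j=0$, every $F_j$ is a probability density, and the $e_j$ are martingale differences under $\pp$. Write $F^u=F_{n+q}$ and $I=\E\ell_0^2$. The ratios $p_n^{(i)}/p_n$ converge boundedly to $p^{(i)}/p$, and $p_n\to p$ in $L^1$. By $q$-dependence, $n^{-1}\sum_j\ell_{n,j}^2\to I$ in probability under $\pp$. A Taylor expansion and the martingale central limit theorem now give, under $\pp$,
\begin{equation}\label{lan}
\ln\frac{F^u}{\pp}=\frac u{\sqrt n}\sum_{j\in\mathcal J}\ell_{n,j}-\frac{u^2I}2+o_\PP(1),\qquad\frac1{\sqrt n}\sum_{j\in\mathcal J}\ell_{n,j}\overset{\mathcal L}{\longrightarrow}N(0,I).
\end{equation}

\step5 We construct the filters. The innovations now have density $p_n$.

We first find an integer $N$, independent of $n$ and $u$, and vectors $v_1(u),\dots,v_N(u)\in\R^{q+1}$ of length $O(\delta/J)$, such that $V(u)=\sum_{i=1}^Nv_i(u)\varepsilon_i$ satisfies
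\begin{equation}\label{match}
\E e^{z\cdot V(u)}\equiv(1+\theta P(z))\,\E e^{z\cdot V(0)}.
\end{equation}
Here $\equiv$ means that the Taylor coefficients at $z=0$ agree up to total degree $A$.

Let $\mathcal E$ be the space of real polynomials in $z$ of degree at most $A$ without constant term, and let $N=\dim\mathcal E$. Define $\Phi:\R^{q+1}\to\mathcal E$ by $\Phi(y)=\sum_{j=1}^A(y\cdot z)^j$. The directional derivatives $\Phi'(y)y=\sum_jj(y\cdot z)^j$ span $\mathcal E$. Indeed, scaling $y$ separates the degrees, and the $j$th powers of linear forms span the homogeneous polynomials of degree $j$. Choose $y_1,\dots,y_N$ for which these derivatives form a basis. The map $(y_i')\mapsto\sum_i\Phi(y_i')$ is then a submersion at $(y_i)$. So it sends a bounded neighborhood of this point onto a neighborhood of $\sum_i\Phi(y_i)$.

Let $\Lambda_j(z)$ be the homogeneous part of degree $j$ of $\ln(1+\theta P(z))$. Its coefficients are $O(n^{-r/2})$, where $r=\lceil j/k\rceil\ge1$. By (\ref{pn}), the coefficients of
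\[
\widetilde\Lambda_j=\frac{j!\,\Lambda_j}{\kappa_j(p_n)\,(\delta/J)^j}
\]
are $O(n^{1/2-2\eta-r(1/2-\eta)})=O(n^{-\eta})$. Hence there are bounded $y_i(u)$, with $y_i(0)=y_i$, such that
\[
\sum_i\Phi(y_i(u))=\sum_i\Phi(y_i)+\sum_{j=1}^A\widetilde\Lambda_j.
\]
Put $v_i(u)=(\delta/J)y_i(u)$. The part of degree $j$ of $\ln\E e^{z\cdot V(u)}$ is $\kappa_j(p_n)\sum_i(v_i(u)\cdot z)^j/j!$, and (\ref{match}) follows. By (\ref{pn}) we also have
\begin{equation}\label{small}
\sup_n\E e^{c|V(u)|/\delta}<\infty.
\end{equation}

Define the filter $a^{n,u}$ by its generating polynomial
\[
a^{n,u}(z)=a(z)\Big(1+\sum_{i=1}^N\sum_{l=0}^qv_{i,l}(u)\,z^{2ni-l}\Big).
\]
It differs from $a$ in a bounded number of coefficients, each of size $O(\delta/J)$ and at lag $O(n)$. As $n^\beta(\delta/J)^\gamma\to0$,
\begin{equation}\label{conv}
\vartheta_{n,u}:=(a^{n,u},p_n)\to\vartheta\quad\text{in }\Theta.
\end{equation}
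The process with parameter $\vartheta_{n,u}$ is
\begin{equation}\label{rep}
\sum_{i=0}^qa_i\widetilde\varepsilon_{t-i},\qquad\text{where}\quad\widetilde\varepsilon_t=\varepsilon_t+\sum_{l=0}^qV_{t+l,l},\quad V_j=(V_{j,l})_{l=0}^q=\sum_{i=1}^Nv_i(u)\varepsilon_{j-2ni}.
\end{equation}
For $n\ge3q$, the vectors $V_j$, $j\in\mathcal J$, are independent copies of $V(u)$. They are also independent of $(\varepsilon_t)_{1-2q\le t\le n+q}$.

\step6 We compare these linear processes with the auxiliary experiment.

Let $C_j^u$ be the convolution operator on densities that adds the components of an independent copy of $V(u)$ to the coordinates $x_j,x_{j-1},\dots,x_{j-q}$, in this order. By (\ref{rep}), the sample under $\vartheta_{n,u}$ has the law of $(\sum_ia_ix_{t-i})_{1\le t\le n}$, where $x$ has density $\prod_{j\in\mathcal J}C_j^u\,\pp$. We claim that
\begin{equation}\label{tv}
\Big\|\prod_{j\in\mathcal J}C_j^u\,\pp-\prod_{j\in\mathcal J}C_j^0\,F^u\Big\|_1\to0.
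\end{equation}
The convolution operators commute and are contractions of $L^1$. Telescoping through the densities $\prod_{l>j}C_l^u\prod_{l\le j}C_l^0\,F_j$, we bound the norm in (\ref{tv}) by
\[
\sum_{j\in\mathcal J}\big\|\big[C_j^u-C_j^0(1+\theta D_j)\big]F_{j-1}\big\|_1.
\]
Expand $C_j^uF_{j-1}$ and $C^0_jF_{j-1}$ by Taylor's formula to order $A$ in the added vector. For each monomial $\partial^\alpha$ of $D_j$, expand $C_j^0\partial^\alpha F_{j-1}$ to order $A-|\alpha|$. The main terms cancel, by (\ref{match}) with $z=-(\partial_j,\dots,\partial_{j-q})$. Each integral remainder involves derivatives of $F_{j-1}$ of order $A+1$ in $x_{j-q},\dots,x_j$. These have bounded $L^1$ norms, by (\ref{pn}) and (\ref{ratio}). In view of (\ref{small}) and $|\theta|\le\delta^k$, every remainder is $O(\delta^{A+1})$ in $L^1$. The total is $O(n\delta^{A+1})=O(\delta)$, which proves (\ref{tv}).

Note that the operator $\prod_jC_j^0$ does not depend on $u$. Thus one observation from $F^u$ allows us to simulate the sample under $\vartheta_{n,u}$, without knowing $u$, up to an error $o(1)$ in total variation.

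\step7 We compute how $Q$ varies along $\vartheta_{n,u}$.

Let $f_{n,u}$ be the marginal density under $\vartheta_{n,u}$, and let $f_n$ be the density of $X_0^*=\sum_{i=0}^qa_i\varepsilon_{-i}$. Put $\mathbf a_j=(a_{l-j})_{l=0}^q$, with $a_i=0$ outside $[0,q]$. By (\ref{rep}),
\[
f_{n,u}(x)=\E f_n(x-\Xi_u),\qquad\Xi_u=\sum_{|j|\le q}\mathbf a_j\cdot V_j.
\]
By (\ref{match}), $\E e^{z\Xi_u}\equiv\E e^{z\Xi_0}\prod_j(1+\theta P(z\mathbf a_j))$ for scalar $z$. From (\ref{pn}) we have $|f_n^{(i)}|\le c_if_n$, and therefore $f_n(x-y)\le e^{c|y|}f_n(x)$. Taylor's formula and (\ref{small}) give
\[
f_{n,u}=\sum_{i=0}^A\frac{(-1)^i\,\E\Xi_u^i}{i!}\,f_n^{(i)}+O(\delta^{A+1})f_n.
\]
The moments of positive order are $O(\delta)$. So, uniformly on $\R$,
\begin{equation}\label{marg}
f_{n,u}=(1+o(1))f_n,\qquad f_{n,u}-f_{n,0}=\big(\theta w_n+o(n^{-1/2})\big)f_n,
\end{equation}
where $w_n=f_n^{-1}\sum_jP(-\mathbf a_j\frac d{dx})f_n$ is uniformly bounded. Integration by parts gives
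\[
\int_\R e^{\iota\lambda x}w_nf_n\,dx=\sum_{|j|\le q}P(\iota\lambda\mathbf a_j)\,\widehat f_n(\lambda)=\sum_{|j|\le q}\E\big[\ell_{n,j}\,e^{\iota\lambda X_0^*}\big].
\]
This means that $w_n(X_0^*)=\E[\sum_{|j|\le q}\ell_{n,j}\,|\,X_0^*]$. Since $f_n\to f$ uniformly, (\ref{marg}) and bounded convergence yield
\begin{equation}\label{shift}
\sqrt n\,\big[Q(f_{n,u})-Q(f_{n,0})\big]\to bu,\qquad b:=\sum_{|j|\le q}\E[2f(X_0)\ell_j]=\E[\xi_Q\ell_0].
\end{equation}
The last two expectations are taken under $\vartheta$. They agree by stationarity and because $\ell_0=\Pj_0\ell_0$.

\step8 We conclude the lower bound.

We may assume that $\sigma>0$. By monotone convergence, we may also assume that $W$ is bounded, and hence uniformly continuous. Suppose that $P$ has been chosen with $b\ne0$, so that $I>0$. Fix $\rho>0$ and estimators $\widehat Q_n$. Given an observation from $F^u$, simulate a sample as in Step 6, evaluate $\widehat Q_n$ on it, and put $\widehat t_n=\sqrt n\,[\widehat Q_n-Q(f_{n,0})]$. By (\ref{tv}) and (\ref{shift}), for each $u$,
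\[
\mathbb E_{\vartheta_{n,u}}W\big(\sqrt n\,[\widehat Q_n-Q(f_{n,u})]\big)=\mathbb E_{F^u}W(\widehat t_n-bu)+o(1).
\]
The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{vw} states that, under (\ref{lan}), all statistics $\widehat t_n$ satisfy
\[
\sup_{\mathcal U\subset\R\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal U}\ \mathbb E_{F^u}W(\widehat t_n-bu)\ge\E W(bI^{-1/2}\Nn).
\]
It covers randomized statistics, as independent auxiliary variables do not change the likelihood ratios. By (\ref{conv}), the points $\vartheta_{n,u}$, $u\in\mathcal U$, eventually lie within distance $\rho$ of $\vartheta$. Since $\widehat Q_n$ and $\rho$ were arbitrary,
\begin{equation}\label{lower}
\Risk_*(Q,\vartheta)\ge\E W\Big(\frac{\E[\xi_Q\ell_0]}{\|\ell_0\|_2}\,\Nn\Big).
\end{equation}

It remains to choose $P$. By {\bf (B2)}, the products $\prod_{l=0}^q(p^{(\alpha_l)}/p)(\varepsilon_{-l})$ span a dense subspace of the square integrable functions of $\varepsilon_{-q},\dots,\varepsilon_0$. The projection $\Pj_0$ annihilates the products with $\alpha_0=0$ and fixes the others. Now $\xi_Q$ is a function of $\varepsilon_{-q},\dots,\varepsilon_0$, and $\Pj_0\xi_Q=\xi_Q$. So we can choose $P$, divisible by $z_0$, with $\ell_0$ arbitrarily close to $\xi_Q$ in $L^2$. Then (\ref{lower}) gives $\Risk_*(Q,\vartheta)\ge\E W(2\sigma\Nn)$. Together with (\ref{upper}), this proves the theorem. \qed

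\noindent{\it Proof of Corollary \ref{cor}.} By Step 1, $Q(f_\vartheta)$ is continuous in $\vartheta$, and it is positive. The upper bound follows from (\ref{mart}) by the delta method. For the lower bound, (\ref{shift}) holds for $R$ with $b$ replaced by $-b/Q(f)$, and Steps 3 and 8 apply unchanged. \qed

\section{Proofs for a known innovation density}

\noindent{\it Proof of Theorem \ref{known}.} The risk of $T_n$ is given by (\ref{upper}).

\step1 We compute the risk of $S_n$.

Let $(a^{(n)},p)\to\vartheta$, and use the notation of Step 1 in Section 2. By {\bf (B1)}, we have $|f_n^{(j)}|\le c_jf_n$ and $|\ln f_n(x)|\le c(1+|x|)$, and $X_0^{(n)}$ has a uniformly bounded exponential moment. In particular, the functions $\ln f_n$ are uniformly Lipschitz, so that $\|\Pj_0\ln f_n(X_i^{(n)})\|_2\le c|a_i^{(n)}|$. As before, it follows that
\begin{equation}\label{closeS}
\Delta_2\big(\ln f_n(X^{(n)})-\ln f(X)\big)\to0.
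\end{equation}
Thus $\sigma_S=\|\xi_S\|_2$, where $\xi_S=\xi_0(-\ln f(X))$, and $\sigma_S$ is continuous in $a$.

We drop the index $n$ from $a$, $X$, $f$ and $\widetilde f$. Since $(\ln f)''$ is bounded,
\[
S_n=-\frac1n\sum_{t=1}^n\ln f(X_t)+O(b_n^2)-\int_\R\Gamma(x)\,dx,\qquad\Gamma=\widetilde f\ln\frac{\widetilde f}f-\widetilde f+f.
\]
Here $0\le\Gamma\le(\widetilde f-f)^2/f$. Also $|\E\widetilde f-f|\le cb_n^2f$.

To bound the variance of $\widetilde f(x)$, put $U_t=(2b_n)^{-1}1_{\{|x-X_t|\le b_n\}}$. For $i<m$ we have $\|\Pj_0U_i\|_2^2\le cf(x)/b_n$. For $i\ge m$, write $\E[U_i|\F_0]=\chi(Y)$ with $Y=\sum_{l\ge i}a_l\varepsilon_{i-l}$. By {\bf (B1)}, $0<\chi\le c$ and $|\chi'|\le c\chi$. Hence $|\chi(y)-\chi(y')|^2\le c|y-y'|^2(\chi(y)+\chi(y'))$. Replacing $\varepsilon_0$ by an independent copy $\varepsilon_0'$, we get for every $r\ge1$
\[
\|\Pj_0U_i\|_2^2\le ca_i^2\,\E\big[(\varepsilon_0-\varepsilon_0')^2\chi(Y)\big]\le ca_i^2\big(r^2f(x)+e^{-c_1r}\big).
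\]
If $r$ is a large multiple of $1+|x|$, this is at most $ca_i^2(1+x^2)f(x)$. By (\ref{P1}),
\[
\E\Gamma(x)\le c\Big(b_n^4+\frac1{nb_n}+\frac{1+x^2}n\Big).
\]
We use this bound for $|x|\le(\ln n)^2$. For larger $|x|$, the inequality $\widetilde f\le1/b_n$ gives $\E\Gamma(x)\le c(\ln n+|x|)f(x)$, and we use the exponential moment. Altogether $\E\int\Gamma=o(n^{-1/2})$. With (\ref{P1}), (\ref{P2}) and (\ref{closeS}), this shows that $\sqrt n\,[S_n-S(f_n)]$ is uniformly integrable and converges in law to $N(0,\sigma_S^2)$. Therefore $\Risk^\circ(S_n,S,\vartheta)=\E W(\sigma_S\Nn)$.

\step2 We prove the two lower bounds.

By continuity of $\sigma$ and $\sigma_S$, we may again assume that the filter is finite. Suppose first that no cumulant of $p$ vanishes. Then (\ref{pn}) holds with $p_n=p$, $J=1$ and $\eta=1/8$. Since $\beta=0$, so does (\ref{conv}). Steps 4--8 of Section 2 therefore apply, and they never change the innovation density. This gives the lower bound for $Q$. For $S$, the mean value theorem, (\ref{marg}) and $\int w_nf=0$ give
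\[
\sqrt n\,\big[S(f_{n,u})-S(f_{n,0})\big]\to-u\sum_{|j|\le q}\E[\ell_j\ln f(X_0)]=u\,\E[\xi_S\ell_0].
\]
So Step 8 applies with $\xi_S$ in place of $\xi_Q$.

If $p$ is even, we use only polynomials with $P(-z)=P(z)$. Then $\Lambda_j=0$ for odd $j$. We put $\widetilde\Lambda_j=0$ for these $j$, so that only the even cumulants enter Step 5. In this case $f$ is even, so $\xi_Q$ and $\xi_S$ are unchanged when all innovations change sign. Averaging over this symmetry keeps exactly those products in Step 8 for which $|\alpha|$ is even. Hence even polynomials suffice for the approximation. \qed

\noindent{\it Proof of Theorem \ref{sharp}.} Let $q\ge1$ be the degree of $a(z)$. We shall subtract from $T_n$ a multiple of a sample cumulant of estimated innovations. Define the Appell polynomials $H_k$ by
\[
\sum_{k\ge0}H_k(x)\frac{z^k}{k!}=\frac{e^{zx}}{\E e^{z\varepsilon_0}}.
\]
Then $H_k$ has degree $k$, and $\E H_k(\varepsilon_0)=0$ for $k\ge1$. For $k,k'\ge1$, the variables $\zeta_t=H_k(\varepsilon_t)H_{k'}(\varepsilon_{t-q})$ are martingale differences.

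\step1 We show that for every $k\ge1$ there is $k'\ge1$ with $\E[\xi_Q\zeta_0]\ne0$.

For $t\ge1$, $X_t$ does not involve $\varepsilon_{-q}$. Hence
\[
\E[\xi_Q\zeta_0]=2\E[f(X_0)\zeta_0]=2\E\big[G(a_q\varepsilon_{-q})H_{k'}(\varepsilon_{-q})\big],
\]
where $G(y)=\E[f(y+\sum_{i<q}a_i\varepsilon_{-i})H_k(\varepsilon_0)]$. Polynomials are dense in $L^2(p)$, because $p$ has an exponential moment. If the expectation above vanished for all $k'\ge1$, the bounded continuous function $G$ would be constant. Being integrable, it would be zero. Taking Fourier transforms, we would get $\E[e^{\iota\lambda a_0\varepsilon_0}H_k(\varepsilon_0)]=0$ for $\lambda$ near $0$. As $a_0\ne0$, $H_k$ would be orthogonal to all polynomials, which is absurd.

Put $\epsilon=(\beta\wedge1)/5$. We fix $k>1/(2\epsilon)$ and a corresponding $k'$.

\step2 We estimate the inverse filter.

Let $(a^{(n)},p)\to\vartheta$. Then $a^{(n)}\to a$ in the convolution algebra with norm $\sum_i(1+i)^\beta|a_i|$, and $a$ is invertible in this algebra. So the filters $e^{(n)}(z)=a_0^{(n)}/a^{(n)}(z)$ are bounded in it.

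Let $m=\lfloor n^{1/4}\rfloor$. For $i_1,\dots,i_r\in[0,m+q]$, let $\widehat C(i_1,\dots,i_r)$ be the joint cumulant of $X_{t-i_1},\dots,X_{t-i_r}$ under the empirical distribution over $m+q<t\le n$. Let $C(i_1,\dots,i_r)$ be the true cumulant. The product $U_t=\prod_lX_{t-i_l}$ satisfies $\|\Pj_0U_t\|_{r'}\le c\sum_l|a^{(n)}_{t-i_l}|$ for every fixed $r'\ge2$. So (\ref{P1}) and a union bound give, for every fixed $r$ and $\eta>0$,
\begin{equation}\label{cum}
\max_{i_1,\dots,i_r}|\widehat C-C|=O_\PP(n^{-1/2+\eta}).
\end{equation}

Let $\widehat e=(1,\widehat e_1,\dots,\widehat e_m)$ solve the Yule--Walker equations $\sum_{i=0}^m\widehat e_i\widehat C(i,j)=0$, $1\le j\le m$; if they are singular, put $\widehat e=(1,0,\dots,0)$. Under $\vartheta$, the $m\times m$ covariance matrix $\Sigma$ is $q$-banded, with spectrum in a fixed compact subset of $(0,\infty)$. For small $c$, the $j$th term of $\Sigma^{-1}=c\sum_j({\rm Id}-c\Sigma)^j$ is $jq$-banded and geometrically small. So $\Sigma^{-1}$ is bounded on $\ell^1$, uniformly in $m$. By (\ref{cum}), the matrix $(\widehat C(i,j))_{1\le i,j\le m}$ differs from $\Sigma$ by $o_\PP(1)$ in this operator norm. Its inverse is therefore bounded with probability tending to one. Since $\sum_{i\ge0}e^{(n)}_iC(i,j)=0$ for $j\ge1$, we obtain
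\begin{equation}\label{pilot}
\|\widehat e-e^{(n)}\|_{\ell^1}=O_\PP\big(mn^{-1/2+\eta}+m^{-\beta}\big)=O_\PP(n^{-\epsilon}).
\end{equation}

\step3 We construct the estimator.

For a filter $e$ supported in $[0,m]$, let $\widehat U(e)$ be the empirical joint cumulant of $k$ copies of $(e*X)_t$ and $k'$ copies of $(e*X)_{t-q}$. The corresponding true cumulant is
\[
U(e)=\kappa_{k+k'}(p)\sum_{i\ge0}(e*a^{(n)})_{i+q}^k\,(e*a^{(n)})_i^{k'}.
\]
By (\ref{pilot}), $U(\widehat e)=O_\PP(n^{-\epsilon k})=o_\PP(n^{-1/2})$. Let $\bar e$ be the restriction of $e^{(n)}$ to $[0,m]$. Cumulants are multilinear, so (\ref{cum}) with $\eta<\epsilon$ and (\ref{pilot}) give
\[
\widehat U(\widehat e)=\widehat U(\bar e)-U(\bar e)+o_\PP(n^{-1/2}).
\]
Now $\bar e*a^{(n)}\to(a_0,0,0,\dots)$ in $\ell^1$. By (\ref{P1}), the centered sample moments of $((\bar e*X)_t,(\bar e*X)_{t-q})$ are within $o_\PP(n^{-1/2})$ of those of $(a_0\varepsilon_t,a_0\varepsilon_{t-q})$. We apply the delta method, that is, we linearize the logarithm of the empirical moment generating function coefficient by coefficient. This yields
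\[
a_0^{-k-k'}\,\widehat U(\widehat e)=\frac1n\sum_{t=1}^n\zeta_t+o_\PP(n^{-1/2}).
\]
Define
\[
\widetilde T_n=T_n-\frac{\E[\xi_Q\zeta_0]}{\E\zeta_0^2}\,a_0^{-k-k'}\,\widehat U(\widehat e).
\]
By (\ref{mart}), $\sqrt n\,[\widetilde T_n-Q(f_n)]$ converges in law to a centered normal variable with variance
\[
4\sigma^2-\frac{(\E[\xi_Q\zeta_0])^2}{\E\zeta_0^2}<4\sigma^2.
\]
This holds along every sequence $(a^{(n)},p)\to\vartheta$. Comparison with (\ref{upper}) completes the proof. \qed

\noindent{\bf Remark}: At a parameter as in Theorem \ref{sharp}, the usual smooth perturbations of the filter and of the innovation density have scores of the form
\[
v(\varepsilon_0)+\frac{p'}p(\varepsilon_0)\sum_{i\ge1}r_i\varepsilon_{-i},\qquad\E v(\varepsilon_0)=0.
\]
The resulting information bound for $Q$ is the squared norm of the projection of $\xi_Q$ on their closed span. Take $k=2$ in Step 1. Since $\int H_2p'=-2\int H_1p=0$, the variable $\zeta_0$ is orthogonal to all these scores. It is not orthogonal to $\xi_Q$. So this bound is strictly smaller than the constant $4\sigma^2$ of Theorem \ref{main}.

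\end{document}
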